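# Worst-Case Backhaul Cost of Energy Efficiency Fairness in Multicell MISO Downlink: When Sharing All Channels Is Asymptotically Optimal

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies how much backhaul signaling is needed, in the worst case, to maximize the minimum energy efficiency (EE) among $B$ base stations (BSs). Each BS has $N$ antennas, serves $K$ users by linear beamforming without time sharing, and knows only its outgoing channels. If link signal-to-noise ratios are at most $\rho$, broadcasting all channels at noise-level precision takes about $B^2KN\log_2\rho$ bits. We prove that no interactive protocol does better, even in the leading constant, when $B,K,N\to\infty$ with $\log(BKN)\ll\log\rho\le N^{9/10}$ and one of two conditions holds. In the first, $N=o(B)$ and the protocol must reach an arbitrarily small fixed fraction of the optimum. In the second, $N=o(BK)$ and the fraction is $1-1/K$, even if every user is served by its strongest BS. For randomized protocols, the minimum expected cost is the same quantity multiplied by the success probability. We also give a nonasymptotic lower bound that applies from three cells upward, provided the arrays, the required accuracy and $\rho$ are large enough.**

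***Index Terms*—Energy efficiency, max-min fairness, decentralized beamforming, backhaul signaling, communication complexity.**

## I. Introduction

Coordinated beamforming depends on channel state information (CSI) that is scattered over the base stations (BSs). The direct approach is to share all of it and solve one centralized problem. A large literature aims to avoid this by letting the BSs negotiate through a few scalars per user, such as interference temperatures or prices [2]–[4]. Nguyen, Vu, Juntti and Tran [1] brought this approach to energy efficiency (EE) fairness, where the smallest ratio of a cell's sum rate to its consumed power is maximized. They combined successive convex approximation with the alternating direction method of multipliers (ADMM), and their second algorithm was designed specifically to lower the backhaul load.

Such methods are cheap per iteration, but they may need many iterations and they aim only at stationary points. This leaves open the question that motivates them: *can any decentralized method guarantee a good solution with less signaling than sharing the CSI?*

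The related wireless results that we know of show what can be achieved under additional assumptions. Kim and Yang [5] gave a scalar-exchange scheme for the sum rate whose load does not grow with the number of antennas. Tajer and Wang [6] showed that finitely many bits preserve the capacity scaling under Rayleigh fading. Other savings come from large-system limits [7] or from decaying interference [8]. Lower bounds valid for arbitrary protocols are known for generic convex optimization and linear programming [9]–[11], and for allocation problems in economics [12]. Their hard instances, however, are not wireless channels. We are not aware of a lower bound for coordinated beamforming that reaches even the order of the CSI size.

In this paper we answer the question for the problem of [1], in the worst case over channels. Consider $B$ cells, each with $K$ users and $N$ antennas, and link signal-to-noise ratios (SNRs) of at most $\rho$.

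- **Exact cost.** In large networks with $\log(BKN)\ll\log\rho\le N^{9/10}$, the minimum load is $(1+o(1))B^2KN\log_2\rho$ bits, that is, $\log_2\rho$ bits for every channel coefficient in the network. If $N=o(B)$, this holds for every fixed target fraction, so guaranteeing 1% of the optimum costs as much as guaranteeing 99%. If $N=o(BK)$, it holds for the fraction $1-1/K$ (Theorem 1).
- **Few cells.** For every $B\ge3$ and $K\ge 2$, CSI sharing is optimal within a constant factor at relative accuracy $1/\max\{K,12\}$. This requires $\log_2\rho$ to lie between a large multiple of $\log(BK)$ and $\min\{N,BK\}$ (Theorem 2).

We also settle the computational question raised in [1]: the problem is NP-hard to approximate within any constant factor, already for $K=N=2$ (Proposition 1).

The lower bounds rest on one observation. Fairness forces every cell to serve someone, while the sum rate lets each cell choose whom. We design channels in which these choices pin down the beamformers, so that a good schedule must locate a prescribed pattern among the privately held channel coefficients.

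Several ingredients are borrowed. Expressing logic by linear dependence is the idea of span programs [13]. Reductions from set disjointness [14], [15] with binary addressing are standard in distributed computing [16]. The exact constant uses the link between communication and randomness extraction from independent sources [17], [18], together with an exponential sum estimate of Bourgain [19].

Section II gives the model, and Section III evaluates CSI sharing. Section IV states the lower bounds and constructs the hard networks. Section V completes the proofs and discusses their scope, and Section VI concludes.

*Notation:* We write $[n]=\{1,\dots,n\}$. The vector $\mathbf e_t$ is the $t$th unit vector, $\mathbb 1[\cdot]$ is an indicator, $\|\cdot\|$ is the Euclidean norm, and $H(\cdot)$ is entropy in bits. For a prime $q$, $\mathbb F_q^*$ is the set of nonzero residues modulo $q$.

## II. System Model and Problem Formulation

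### A. Max-Min EE

We use the model of [1] with a common power budget, and normalize that budget and the noise power to one. Let $b_k$ be user $k$ of BS $b$ and let $\mathbf w_{b_k}\in\mathbb C^{N\times1}$ be its beamformer. The channel from BS $i$ to this user is $\mathbf h_{i,b_k}\in\mathbb C^{1\times N}$. The signal-to-interference-plus-noise ratio (SINR) is

$$
\gamma_{b_k}=\frac{|\mathbf h_{b,b_k}\mathbf w_{b_k}|^2}{1+I_{b_k}},\qquad I_{b_k}=\sum_{(i,j)\ne(b,k)}|\mathbf h_{i,b_k}\mathbf w_{i_j}|^2 .
$$

With $p_b=\sum_k\|\mathbf w_{b_k}\|^2$, the EE of BS $b$ is, up to a common factor,

$$
f_b(\mathbf w)=\frac{\sum_{k=1}^K\ln(1+\gamma_{b_k})}{p_b+\kappa}.
$$

Here $\kappa>0$ is the circuit power times the amplifier efficiency, divided by the budget. It is fixed throughout, and constants may depend on it. The problem is

$$
\eta^*=\max_{\mathbf w:\;p_b\le1\ \forall b}F(\mathbf w),\qquad F(\mathbf w)=\min_b f_b(\mathbf w). \tag{1}
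$$

The complexity of (1) was discussed informally in [1] and left open. The next result, proved in Appendix D, uses a reduction from 3-SAT, as do the hardness results for other max-min problems in [20], [21].

**Proposition 1.** *Let $K=N=2$ and fix $\alpha\in(0,1]$. It is NP-hard to find a feasible $\mathbf w$ with $F(\mathbf w)\ge\alpha\eta^*$.*

### B. Decentralized Protocols

Call a network *admissible* if all its channels satisfy $\|\mathbf h_{i,b_k}\|^2\le\rho$ and every cell has a user with $\|\mathbf h_{b,b_k}\|^2\ge1$. As in [1], each BS knows exactly its own channels to all $BK$ users, and no other channels.

We use the standard broadcast model with shared randomness [22]. The BSs send bits that all of them hear. The shared randomness and the past bits determine who speaks next and when the exchange ends. Each BS then outputs its own beamformers within its power budget. The number of rounds and the local computation are unlimited. Lower bounds in this model also hold for point-to-point links, with or without a central node that initially has no CSI.

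A protocol is an *$(\alpha,\pi)$-protocol* if, on every admissible network, it achieves $F(\mathbf w)\ge\alpha\eta^*$ with probability at least $\pi$. Its *cost* is the supremum, over admissible networks, of the expected number of bits sent. Let $C(\alpha,\pi)$ be the infimum of this cost.

Define $C^{\rm s}(\alpha,\pi)$ in the same way for admissible networks with *strongest-BS association*, meaning that $\|\mathbf h_{b,b_k}\|\ge\|\mathbf h_{i,b_k}\|$ for all $i,b,k$. Clearly $C^{\rm s}\le C$.

## III. Centralized Beamforming Design from Shared CSI

### A. Quantized CSI

The benchmark protocol broadcasts quantized channels, after which every BS solves the same centralized problem.

**Proposition 2.** *Let $B\ge2$, $\rho\ge1$, $0<\varepsilon<1$ and $\bar N=\min\{N,BK\}$. Then*

$$
C(1-\varepsilon,1)\le B^2K\bar N\log_2\rho+O\!\left(B^2K\bar N\log\frac B\varepsilon+BK\bar N\log\frac{BK\rho}\varepsilon\right).
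$$

*Proof:* The channels of a BS span at most $\bar N$ dimensions, and beam components that reach no user only waste power. After a local change of orthonormal basis we may therefore take $N=\bar N$.

For $\Delta\le1$, the ball of radius $\sqrt\rho$ in $\mathbb C^{\bar N}$ has a $\Delta$-net with at most $(3\sqrt\rho/\Delta)^{2\bar N}$ points. A channel can thus be described within error $\Delta$ by $\bar N\log_2(9\rho/\Delta^2)+1$ bits.

Full-power matched transmission to the best user of each cell gives SINRs of at least $1/(B\rho)$. Hence $\eta^*\ge\eta_0\triangleq1/(2B\rho(1+\kappa))$. Quantize intercell channels with error $\Delta_1=\varepsilon/(8\sqrt B)$ and direct channels with error $\Delta_2=\varepsilon\kappa\eta_0/(16K)$. This has the stated cost.

Let $F'$ be the objective with the intercell channels quantized, and $F''$ the objective with all channels quantized. Fix a feasible $\mathbf w$.

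The first replacement changes $\sqrt{1+I_{b_k}}$ by at most $\Delta_1\sqrt B=\varepsilon/8$. It therefore changes each SINR by a factor of at most $(1+\varepsilon/8)^2$ in either direction. By concavity of $\ln(1+x)$, the same factor bounds the ratio between $F'$ and $F$.

Next, each rate equals $2\ln\sqrt{1+I_{b_k}+|\mathbf h_{b,b_k}\mathbf w_{b_k}|^2}-2\ln\sqrt{1+I_{b_k}}$. The second replacement changes each square root by at most $\Delta_2$. Hence $|F''-F'|\le4K\Delta_2/\kappa=\varepsilon\eta_0/4$.

All BSs compute the same maximizer $\hat{\mathbf w}$ of $F''$. It satisfies

$$
F(\hat{\mathbf w})\ge(1+\varepsilon/8)^{-4}\eta^*-\varepsilon\eta_0/2\ge(1-\varepsilon)\eta^*. \qquad\blacksquare
$$

### B. Compressed CSI

If a coarse solution suffices, the load need not grow with $N$. This shows that a lower bound of the full CSI size cannot hold for all array sizes and all accuracies.

**Proposition 3.** *For $B\ge2$, $\rho\ge1$ and every $N$, $C(1/(8K),1)=O(B^3K\log(2K)\log(BK\rho))$.*

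*Proof:* Keeping only the best user of each cell loses at most a factor $K$. For each of the $K^B$ schedules with one user per cell, let $\mathbf H$ be the $B\times N$ matrix of channels from a given BS to the scheduled users.

Apply the subspace embedding lemma [23, Lemma 5.1] to real and imaginary parts, and take a union bound over schedules. The BS obtains a matrix $\mathbf S$ with $O(B\log(2K))$ columns such that $\frac12\|\mathbf y\mathbf H\|\le\|\mathbf y\mathbf H\mathbf S\|\le\|\mathbf y\mathbf H\|$ for all these $\mathbf H$ and all $\mathbf y$. Equivalently,

$$
\{\tfrac12\mathbf H\mathbf w:\|\mathbf w\|\le r\}\subseteq\{\mathbf H\mathbf S\tilde{\mathbf w}:\|\tilde{\mathbf w}\|\le r\}\subseteq\{\mathbf H\mathbf w:\|\mathbf w\|\le r\}.
$$

By the first inclusion, replacing every channel $\mathbf h$ by $\mathbf h\mathbf S$ loses at most a further factor of four. Run the protocol of Proposition 2 on the compressed channels with $\varepsilon=1/2$, restricted to one user per cell and with $\eta_0$ divided by four. By the second inclusion, each BS can reproduce the resulting received amplitudes on its true channels without extra power. $\blacksquare$

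## IV. Backhaul Limits of Decentralized Approaches

### A. Main Results

**Theorem 1.** *Fix $\pi\in(0,1]$. Let $B,K,N,\rho\to\infty$ with $\log(BKN)=o(\log\rho)$ and $\log_2\rho\le N^{9/10}$.*

*(a) If $N=o(B)$ and $\min\{\alpha,1-\alpha\}\ge\rho^{-o(1)}$, in particular if $\alpha\in(0,1)$ is fixed, then*

$$
C(\alpha,\pi)=(\pi+o(1))\,B^2KN\log_2\rho. \tag{2}
$$

*(b) Suppose that $N=o(BK)$ and $\alpha=1-\varepsilon$, where $\varepsilon\ge\rho^{-o(1)}$ and $\varepsilon=o(\min\{1,B/N\})$. The choice $\varepsilon=1/K$ qualifies. Then (2) holds for both $C$ and $C^{\rm s}$.*

Randomization is thus no more useful than sharing all channels with probability $\pi$ and giving up otherwise. The second theorem drops the exact constant but allows a fixed number of cells.

**Theorem 2.** *There are $c,c'>0$, depending only on $\kappa$, with the following property. Let $B\ge3$, $K\ge2$ and $\rho\ge(BK)^{c'}$.*

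*(a) If $n=\min\{N,B\}\ge c'\log_2B$, then*

$$
C(\rho^{-1/4},2/3)\ge cB^2Kn\min\{n,\log_2\rho\}.
$$

*(b) If $0<\varepsilon\le1/12$ and $n=\min\{N,BK,\lfloor B/\varepsilon\rfloor\}\ge c'\log_2B$, then*

$$
C^{\rm s}(1-\varepsilon,2/3)\ge cB^2Kn\min\{n,\log_2\rho\}.
$$

In particular, take $\varepsilon=1/\max\{K,12\}$ and $c'\log_2(BK)\le\log_2\rho\le\min\{N,BK\}$. Part (b) and Proposition 2 then give the cost $\Theta(B^2K\min\{N,BK\}\log\rho)$.

The rest of this section builds the networks used in both proofs.

### B. A Distributed Search Problem

Call BSs $1,\dots,M$ *storage BSs*, and divide them into *teams* of size $T\ge2$. BS $b$ is member $t(b)\in[T]$ of team $\tau(b)$. Choose $V\le M$ distinct cells $\operatorname{cell}(1),\dots,\operatorname{cell}(V)$ with $\operatorname{cell}(i)\ne i$. Fix positive integers $s\le K/2$ and $J$, an even word length $L$, and put $K'=K-2s+1$.

A *position* is a tuple $(\tau,i,k,j)$, where $\tau$ is a team, $i\in[V]$, $k\in[K']$, $j\in[J]$, and $\operatorname{cell}(i)$ is not in team $\tau$. For each position, every member $b$ of that team holds a private word $X_b(i,k,j)\in\{0,1\}^L$. The position is *accepted* if its $T$ words satisfy a public predicate $\varphi$, computed by a circuit of $S$ NAND gates. The *search problem* is to name an accepted position when one exists.

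We express acceptance by linear equations in $m=J+TL+2S$ binary variables. These are column bits $z_1,\dots,z_J$, word bits $z_{t,\ell}$ for $t\in[T]$ and $\ell\in[L]$, and an output bit and a slack bit for each gate. We require that $\sum_{j\le J}z_j=1$, that the circuit output is one, and that each gate satisfies

$$
z_{\rm in}+z'_{\rm in}+2z_{\rm out}-z_{\rm slack}=2 .
$$

A binary slack satisfying this equation exists exactly when the output is the NAND of the inputs. Write the whole system as

$$
\mathbf a_r\mathbf z=d_r,\qquad r\in[S+2]. \tag{3}
$$

Its coefficients are integers of modulus at most two. Its binary solutions describe one column together with $T$ words satisfying $\varphi$.

### C. Embedding the Search in the Channels

Let $\lambda=\lceil\log_2B\rceil$. By repeatedly splitting subcubes, partition $\{0,1\}^\lambda$ into $M/T$ nonempty subcubes $\mathcal D_\tau=\prod_r\mathcal D_{\tau,r}$, one for each team. Separately, partition it into $V$ nonempty subcubes $\mathcal E_i=\prod_r\mathcal E_{i,r}$. Put $\mathcal E_{i,r}=\emptyset$ for $i>V$.

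*1) Users:* Each cell contains exactly $s$ groups of users, of the following kinds.

- The *control groups* lie in cells $M+1,\dots,B$. They comprise $\lambda$ team bits, $\lambda$ probe bits and $m$ data bits, each a group of two users labeled 0 and 1. They also include a single-user group for each equation in (3).
- *Probe group* $i\in[V]$ lies in $\operatorname{cell}(i)$ and has users labeled $0,\dots,K'$.
- All other groups are single-user *fillers*.

A cell then has at most $K'+1+2(s-1)=K$ users. We complete it to $K$ by duplicating users, together with their groups, labels and channels. If $V'$ probe groups lie outside the storage cells, the construction needs

$$
2\lambda+m+S+2+V'\le s(B-M),\qquad s+2\lambda+m\le N. \tag{4}
$$

The first inequality provides room for the groups, and the second provides the antennas used below.

*2) Channels:* Fix $g\ge1$ and $\theta>0$, and set

$$
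G=10N^42^Lg^2/\theta^2 .
$$

Every user in the $t$th group of a cell has direct channel $\sqrt g\,\mathbf e_t^{\mathsf T}$. The intercell channels of non-storage BSs are zero.

At a storage BS, name the first coordinate of a beam $y_0=y'_0$. Name the $2\lambda+m$ coordinates after the first $s$ as $y_1,\dots,y_\lambda$, $y'_1,\dots,y'_\lambda$ and $\mathbf z$. Encode a word as $v(X)=\sum_\ell\omega_\ell X_\ell$, where

$$
\omega_\ell=2^{-\ell},\qquad\omega_{L/2+\ell}=\sqrt{-1}\,2^{-\ell},\qquad\ell\in[L/2].
$$

The map $v$ is injective. The channel from storage BS $b$ to a user $u$ of another cell is defined by $\mathbf h_{b,u}\mathbf w=\sqrt G\,\psi_{b,u}(\mathbf w)$, with the linear forms of Table I.

**Table I. Intercell channels of storage BS $b$.**

| User $u$ | $\psi_{b,u}$ |
|---|---|
| Team bit $r$, label $\sigma$ | $y_r-\mathbb 1[\sigma\in\mathcal D_{\tau(b),r}]\,y_{r-1}$ |
| Probe bit $r$, label $\sigma$ | $y'_r-\mathbb 1[\sigma\in\mathcal E_{b,r}]\,y'_{r-1}$ |
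| Data bit $r$, label $\sigma$ | $z_r-\sigma y_\lambda$ |
| Equation $r$ | $\mathbf a_r\mathbf z-d_ry_\lambda$ |
| Probe group $i$, label $0$ | $\mathbb 1[b=i]\,y'_\lambda$ |
| Probe group $i$, label $k\ge1$, $\operatorname{cell}(i)$ not in team $\tau(b)$ | $\sum_{j\le J}v(X_b(i,k,j))z_j-\sum_\ell\omega_\ell z_{t(b),\ell}$ |
| Probe group $i$, label $k\ge1$, $\operatorname{cell}(i)$ in team $\tau(b)$ | $y_\lambda$ |
| Filler | $0$ |

Each BS can compute its channels from its own words. Every coefficient in the table has modulus at most two and lies in $2^{-L/2}\mathbb Z[\sqrt{-1}]$. In particular, intercell channels have squared norm at most $4NG$.

*3) Selections:* A *selection* consists of one user from each group. Its team-bit labels lie in exactly one subcube $\mathcal D_{\tau^*}$, and its probe-bit labels lie in exactly one $\mathcal E_{i^*}$. Let $\boldsymbol\zeta$ be its vector of data-bit labels.

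For storage BS $b$, define $\mathbf x^b\in\{0,1\}^N$ as follows. Set $y_0=y'_0=1$, require the forms in the first three rows of Table I to vanish for the selected users, and set all unnamed coordinates to zero. These equations are triangular, and they give

$$
y_\lambda=\mathbb 1[\tau(b)=\tau^*],\qquad y'_\lambda=\mathbb 1[b=i^*],\qquad\mathbf z=y_\lambda\boldsymbol\zeta. \tag{5}
$$

The selection is *consistent* if $\psi_{b,u}(\mathbf x^b)=0$ for every storage BS $b$ and every selected user $u$ outside cell $b$.

**Lemma 1.** *The labels of a consistent selection identify an accepted position. Conversely, if an accepted position exists, then so does a consistent selection.*

*Proof:* Take a consistent selection. BS $i^*$ has $y'_\lambda=1$, and probe group $i^*$ lies outside its cell. The label $k$ selected in that group is therefore nonzero.

Members of team $\tau^*$ have $y_\lambda=1$ and $\mathbf z=\boldsymbol\zeta$. Hence $\boldsymbol\zeta$ solves (3) and specifies a column $j$. If $\operatorname{cell}(i^*)$ belonged to team $\tau^*$, another member of the team would violate the seventh row of the table. Thus $(\tau^*,i^*,k,j)$ is a position. By the sixth row and the injectivity of $v$, its words are those in $\boldsymbol\zeta$, so it is accepted.

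Conversely, let $(\tau,i,k,j)$ be accepted. Select team bits in $\mathcal D_\tau$, probe bits in $\mathcal E_i$, and the solution of (3) given by $j$ and the words of this position. Select label $k$ in probe group $i$ and label 0 in the other probe groups. By (5), every required form vanishes. $\blacksquare$

A protocol need not output zero-forcing beams, and it may serve several users of one group. The next two lemmas, proved in Appendices A and B, show that this freedom does not help. We say that $\mathbf w$ *covers* the network if every group has a user with SINR at least $\theta$.

**Lemma 2.** *Given any feasible beamformers, the BSs can broadcast $B^2K$ bits that either identify an accepted position or indicate failure. Failure does not occur if the beamformers cover the network.*

**Lemma 3.** *Consider either of the following settings.*

*(a) $s=1$, $g=N$, $\theta=\alpha\kappa/(2(1+\kappa)K)$ and $L\le\log_2\rho-\log_2(40N^7/\theta^2)$.*

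*(b) For some $0<\beta\le1/4$, we have $g=\rho$, $\theta=\rho^{1-\beta}$, $\alpha\ge1-\beta/(3s)$, and*

$$
L\le(1-2\beta)\log_2\rho-\log_2(40N^5),\qquad\rho^{\beta/4}\ge\frac{e^3Ns}{\min\{1,\beta\kappa/4\}} .
$$

*Then the network is admissible, and in (b) it has strongest-BS association. If an accepted position exists, every feasible $\mathbf w$ with $F(\mathbf w)\ge\alpha\eta^*$ covers the network.*

Together, the lemmas give the reduction that we need.

**Corollary 1.** *Assume (4) and either setting of Lemma 3. An $(\alpha,\pi)$-protocol of cost $C$ yields a search protocol of cost at most $C+B^2K$. Its transcript never names an unaccepted position, and names an accepted one with probability at least $\pi$ whenever one exists. In setting (b), the original protocol only has to work under strongest-BS association.*

## V. Analysis of the Backhaul Cost

### A. Proof of Theorem 1

To obtain the exact constant, we need a predicate that stays unpredictable until nearly all bits of its $T$ arguments are revealed. A modular product has this property.

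**Lemma 4.** *Fix $T\ge5$. Let there be $\nu\to\infty$ positions whose words are elements of $\mathbb F_q^*$, where $q$ is prime and $\log\nu=o(\log q)$. Accept a position if the product of its words modulo $q$ lies in $[Q]$, where $Q=\lfloor(q-1)/(T\nu)\rfloor$. Suppose that the transcript of a protocol names an accepted position with probability at least $\pi$ whenever one exists. Then its cost is at least*

$$
(\pi-4/T-o(1))\,\nu T\log_2q .
$$

The proof is given in Appendix C. We now fix $T\ge5$ with $4/T<\pi$, and choose

$$
M=V=T\left\lfloor\frac{(1-1/T)B}{T}\right\rfloor,\qquad J=\lfloor(1-1/T)N\rfloor .
$$

Put $\operatorname{cell}(i)=i+1$ for $i<M$ and $\operatorname{cell}(M)=1$, so that $V'=0$. Let $L$ be the largest even integer not exceeding $(1-3/T)\log_2\rho$, and take a prime $q\in(2^{L-1},2^L)$.

Let $\varphi$ be the predicate of Lemma 4. Multiplying $L$-bit integers takes $O(L\log^2L)$ gates [24]. So does reducing a product modulo the fixed number $q$, using a precomputed reciprocal. Since $L\le N^{9/10}$, the quantities $S$, $TL$ and $\lambda$ are all $o(N)$.

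For part (a), use setting (a) of Lemma 3, in which $s=1$. For part (b), use setting (b) with $\beta=1/T$ and $s=\lceil TN/B\rceil$. In both cases $s=o(N)$, $s=o(K)$, and eventually $s(B-M)\ge sB/T\ge N$. Thus (4) holds and $K'=(1-o(1))K$.

The remaining conditions of Lemma 3 also hold eventually. Indeed, the logarithms of $N$, $K$, $s$ and $1/\alpha$ are $o(\log\rho)$, and in part (b) we have $\varepsilon s\to0$.

There are $\nu=(M/T)(M-T)K'J$ positions. Hence $\log\nu=o(\log q)$ and

$$
\nu T\log_2q=(1-o(1))(1-1/T)^3(1-3/T)\,B^2KN\log_2\rho .
$$

The extra $B^2K$ bits in Corollary 1 are negligible against this quantity. Lemma 4 therefore gives

$$
\liminf\frac{C(\alpha,\pi)}{B^2KN\log_2\rho}\ge\left(\pi-\frac4T\right)\left(1-\frac1T\right)^3\left(1-\frac3T\right),
$$

with $C^{\rm s}$ in place of $C$ in part (b). As $T$ can be arbitrarily large, the lower bound follows.

For the upper bound, run the protocol of Proposition 2 with $\varepsilon=1-\alpha$ with probability $\pi$, and send nothing otherwise. Its two error terms are $o(B^2KN\log\rho)$. $\blacksquare$

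### B. Proof of Theorem 2

We use the set disjointness theorem [14], [15]. It states that two parties with shared randomness, each holding a subset of $[d]$, need $\Omega(d)$ bits to decide with error at most $1/3$ whether their sets intersect.

Give zero channels to all but $n$ antennas of each BS, and apply Section IV with $n$ in place of $N$. Choose

$$
T=2,\quad M=2\lfloor B/3\rfloor,\quad V=\lceil B/6\rceil,\quad\operatorname{cell}(i)=M+i,\quad s=\max\{1,\lfloor n/(12B)\rfloor\}.
$$

Then $V\le M$, $M+V\le B$, $2s\le K$ and $K'\ge K/2$. Moreover,

$$
s(B-M)-V\ge sB/6-1\ge n/144-1 .
$$

Let $\varphi$ accept two words when they have a one in a common coordinate, so that $S=O(L)$. Put $J=\lfloor c_1n\rfloor$, and let $L$ be the largest even integer not exceeding $c_1\min\{n,\log_2\rho\}$. For a sufficiently small absolute constant $c_1$ and sufficiently large $c'$, both inequalities in (4) hold.

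In part (a) we have $s=1$. With $\alpha=\rho^{-1/4}$, setting (a) of Lemma 3 requires only $L\le\frac12\log_2\rho-O(\log(BK))$, which holds for large $c'$. In part (b) we have $\varepsilon\le1/(12s)$. Since $n,s\le BK$, setting (b) applies with $\beta=1/4$ for large $c'$.

One party now simulates the second member of every team, and the other party simulates all remaining BSs. Their words are the indicator vectors of two arbitrary subsets of a universe of size

$$
d=(M/2)VK'JL=\Omega(B^2KnL).
$$

These subsets intersect exactly when an accepted position exists.

Let $C$ be the cost of the beamforming protocol. Stop the search protocol of Corollary 1 after $6(C+B^2K)$ bits. By Markov's inequality, it still detects an intersection with probability at least $1/2$, and it never reports a false one. Two independent runs solve disjointness, so $12(C+B^2K)=\Omega(B^2KnL)$. For large $c'$, the product $nL$ is large enough to absorb the term $B^2K$. $\blacksquare$

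### C. Consequences and Scope

*Remark 1.* An iteration of the algorithms in [1] sends $2K+2$ real values from each BS to each other BS. At $\ell$ bits per value, this is at most $2(K+1)B^2\ell$ bits. Under the assumptions of Theorem 1, any method with this message size that always reaches the target needs at least $(1/2-o(1))N\log_2\rho/\ell$ iterations on some network. The saving per iteration is then entirely spent. This does not conflict with [1], which makes no claim of global optimality.

*Remark 2.* The bounds are worst-case statements about problem (1), with linear precoding, interference treated as noise, and no time sharing. The hard channels are highly structured, and those in the (a) parts have intercell links much stronger than the direct ones. The results leave room for savings under statistical channel models, as in [5]–[8]. The proofs also rely on each cell's freedom to choose its users, so they do not cover $K=1$ or prescribed per-user SINR targets. For a fixed accuracy and $N$ much larger than $B$, our upper and lower bounds do not match.

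## VI. Conclusion

We have determined the worst-case backhaul cost of EE fairness, including its leading constant, in the large-network regimes of Theorem 1. It equals the cost of broadcasting every channel coefficient at noise-level precision, however many rounds and however much local computation are allowed. In the stated range of SNR and accuracy, the same conclusion holds within a constant factor for as few as three cells. In these regimes, a decentralized method can guarantee a substantial saving only by exploiting further assumptions on the channels.

## Appendix A: Proof of Lemma 2

Each BS $b$ broadcasts one bit for each of the $BK$ users. For its own user $u$, it reports whether $|\mathbf h_{b,u}\mathbf w_u|^2\ge\theta$. For any other user $u$, it reports whether $\sum_k|\mathbf h_{b,u}\mathbf w_{b_k}|^2\le g/\theta$.

Call a user *clean* if all $B$ reports about it are affirmative. Desired signal powers are at most $g$, so every user with SINR at least $\theta$ is clean. If some group has no clean user, declare failure. Otherwise select the first clean user of each group. By Lemma 1, it suffices to show that this selection is consistent.

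Fix a storage BS $b$, and let $\mathbf w$ be the beam of the selected user in its first group. Then $|w(1)|^2\ge\theta/g$. Put $\mathbf x=\mathbf w/w(1)$. Every selected user $u$ outside cell $b$ satisfies

$$
|\psi_{b,u}(\mathbf x)|\le\Delta\triangleq\frac g{\theta\sqrt G}.
$$

Apply this to the first three rows of Table I. By induction on $r$, the coordinates $y_r$ and $y'_r$ of $\mathbf x$ differ from those of $\mathbf x^b$ by at most $r\Delta$. Each $z$-coordinate then differs by at most $(\lambda+1)\Delta\le N\Delta$.

The forms involve only these coordinates and the first one, on which $\mathbf x$ and $\mathbf x^b$ agree. Their coefficients have modulus at most two. Therefore

$$
|\psi_{b,u}(\mathbf x^b)|\le\Delta+2N^2\Delta\le3N^2\Delta=\frac3{\sqrt{10}}\,2^{-L/2}<2^{-L/2}.
$$

Since $\psi_{b,u}(\mathbf x^b)\in2^{-L/2}\mathbb Z[\sqrt{-1}]$, it is zero. $\blacksquare$

## Appendix B: Proof of Lemma 3

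In both settings, the condition on $L$ gives $4NG\le\rho$, and we have $1\le g\le\rho$. The network is therefore admissible. In (b) every direct gain equals $\rho$, which gives strongest-BS association.

Suppose that an accepted position exists, and take a consistent selection. Fix $p\in(0,1]$, and give power $p/s$ to each selected user and none to the others. A storage BS sends along $\mathbf x^b$ to its first group. Every other selected user is served along the antenna $\mathbf e_t$ of its group.

No selected user receives interference. Between cells, this follows from consistency and from the fact that the forms do not involve antennas $2,\dots,s$. Within a cell, it holds because $\mathbf x^b$ vanishes on those antennas. As $\|\mathbf x^b\|^2\le N$,

$$
\eta^*\ge\frac{(s-1)\ln(1+gp/s)+\ln(1+gp/(sN))}{p+\kappa}. \tag{6}
$$

*Setting (a):* Taking $p=1$ gives $\eta^*\ge\ln2/(1+\kappa)$. A cell whose SINRs are all below $\theta$ has

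$$
f_b<\frac{K\theta}\kappa=\frac\alpha{2(1+\kappa)}<\alpha\eta^* .
$$

*Setting (b):* Put $p_0=\min\{1,\beta\kappa/4\}$ and define

$$
\Phi=\max_{0\le p\le1}\frac{\kappa\ln(1+\rho p/s)}{p+\kappa}.
$$

Evaluating at $p_0$ gives $\Phi\ge(1-\beta/4)\ln\rho-\ln(s/p_0)$. By (6), $\kappa\eta^*\ge s\Phi-\ln N$.

Now consider any feasible beams. The users of a group share one direct channel, so each hears the desired signals of the others as interference. If their desired powers are $P_1\ge P_2\ge\cdots$, their sum rate is at most

$$
\sum_k\ln\Big(1+\frac{P_k}{1+\sum_{l<k}P_l}\Big)=\ln\Big(1+\sum_kP_k\Big).
$$

Here $\sum_kP_k$ is at most $\rho$ times the power spent on the group. Concavity then yields $\kappa\eta^*\le s\Phi\le s\ln(1+\rho)$.

Suppose that some group in cell $b$ has all its SINRs below $\theta$. For $k\ge2$, the interference at its $k$th user is at least $\sum_{l\ge2}P_l$, so the SINRs of these users sum to at most one. The rate of this group is thus at most

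$$
\ln(1+\theta)+1\le(1-\beta)\ln\rho+2 .
$$

If $s>1$, the other groups together contribute at most

$$
(s-1)\ln\Big(1+\frac{\rho p_b}{s-1}\Big)\le(s-1)\ln\Big(1+\frac{\rho p_b}s\Big)+1 .
$$

In all cases, $\kappa f_b\le(s-1)\Phi+(1-\beta)\ln\rho+3$. The assumption on $\rho$, which also implies $\rho\ge4$, now gives

$$
\kappa(\eta^*-f_b)\ge\frac{3\beta}4\ln\rho-\ln\frac{e^3Ns}{p_0}\ge\frac\beta2\ln\rho>\frac\beta3\ln(1+\rho)\ge\frac\beta{3s}\kappa\eta^* .
$$

Hence $f_b<\alpha\eta^*$, as required. $\blacksquare$

## Appendix C: Proof of Lemma 4

Write $e_q(x)=\exp(2\pi\sqrt{-1}\,x/q)$; only in this formula does $\pi$ denote the circle constant. We use the following result.

*Bourgain's theorem* [19, Theorem A]. For $0<\delta<1/4$ and $r\ge2$ there is $\delta'>0$ with the following property. If $q$ is a sufficiently large prime, and $A_1,\dots,A_r\subseteq\mathbb F_q$ satisfy $|A_t|>q^\delta$ for all $t$ and $\prod_t|A_t|>q^{1+\delta}$, then

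$$
\Big|\sum_{x_1\in A_1,\dots,x_r\in A_r}e_q(x_1\cdots x_r)\Big|<q^{-\delta'}\prod_t|A_t| .
$$

Let $\mu=Q/(q-1)$. Then $\mu=q^{-o(1)}$ and $\mu\nu\le1/T$.

*Step 1: Large product sets.* Let $Y_1,\dots,Y_T$ be independent and uniform on sets $A_t\subseteq\mathbb F_q^*$ with $\prod_t|A_t|\ge q^3$.

The sizes of the sets with $|A_t|\le q^{1/T}$ have product at most $q$. The sizes of the remaining sets therefore have product at least $q^2$, and there are at least two such sets. Condition on the variables in the small sets. Their product, and any frequency $\xi\ne0$, can be absorbed by dilating one of the remaining sets. Bourgain's theorem with $\delta=1/T$ gives

$$
|\mathbb E\,e_q(\xi Y_1\cdots Y_T)|\le q^{-\delta'},
$$

where $\delta'>0$ depends only on $T$. The geometric-series bound gives $\sum_{\xi\ne0}|\sum_{x\in[Q]}e_q(\xi x)|\le q(1+\ln q)$. By Fourier inversion,

$$
\Pr\{Y_1\cdots Y_T\in[Q]\}\ge\frac Qq-q^{-\delta'}(1+\ln q)=(1-o(1))\mu. \tag{7}
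$$

*Step 2: Arbitrary independent words.* Let $Y$ be distributed on $\mathbb F_q^*$ with ordered probabilities $p_1\ge\dots\ge p_{q-1}$, and put $p_q=0$. Choose $A$ to be the set of the $r$ likeliest values with probability $r(p_r-p_{r+1})$. A uniform element of $A$ then has the distribution of $Y$, and its rank in the ordering is at most $|A|$.

Gibbs' inequality, applied with the distribution proportional to $1/\text{rank}$, yields

$$
H(Y)\le\mathbb E\log_2|A|+\log_2(1+\ln q).
$$

Apply this decomposition independently to independent variables $Y_1,\dots,Y_T$. Since $\sum_t\log_2|A_t|\le T\log_2q$, the event $\prod_t|A_t|\ge q^3$ has probability at least $\sum_tH(Y_t)/(T\log_2q)-3/T-o(1)$. Together with (7), this gives

$$
\Pr\{Y_1\cdots Y_T\in[Q]\}\ge\mu\left(\frac{\sum_tH(Y_t)}{T\log_2q}-\frac3T-o(1)\right), \tag{8}
$$

uniformly over the distributions.

*Step 3: Accepted positions that are missed.* Draw all words $\mathbf X$ independently and uniformly from $\mathbb F_q^*$. Let $C$ be the cost of the protocol, and let $\Pi$ consist of the shared randomness and the transcript.

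For fixed randomness the transcripts are prefix-free, so their entropy is at most their expected length. Hence

$$
H(\mathbf X\mid\Pi)\ge\nu T\log_2(q-1)-C. \tag{9}
$$

For fixed randomness, the inputs producing a given transcript also form a product set over the BSs, because each bit constrains only its sender's input. Conditioned on any value of $\Pi$, the $T$ words of a position are therefore independent.

Let $Z$ count the accepted positions other than the one named, if any. Apply (8) conditionally on $\Pi$ and sum over these positions. Omitting one position changes the sum of the right-hand sides by at most $\mu=o(\mu\nu)$. Averaging over $\Pi$, and using subadditivity of entropy and (9), we obtain

$$
\mathbb EZ\ge\mu\nu\left(1-\frac C{\nu T\log_2q}-\frac3T-o(1)\right). \tag{10}
$$

Without conditioning, positions are accepted independently with probability $\mu$. An accepted position thus exists with probability at least $\mu\nu-(\mu\nu)^2/2\ge\mu\nu(1-1/(2T))$. In that event the protocol names one with probability at least $\pi$. Consequently

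$$
\mathbb EZ\le\mu\nu-\pi\mu\nu\left(1-\frac1{2T}\right)\le\mu\nu\left(1-\pi+\frac1{2T}\right). \tag{11}
$$

Comparing (10) and (11) proves the lemma. $\blacksquare$

## Appendix D: Proof of Proposition 1

Take a 3-SAT formula with three distinct variables in each clause. Put $\theta=\alpha\kappa/(4(1+\kappa))$ and choose an integer $\Gamma$ with $\Gamma^2>16/\theta^3$.

For each variable, create a cell whose two users have direct channel $(1,1)$. Associate its two antennas with the two literals of the variable. For each clause $l_1\vee l_2\vee l_3$, create two cells:

- In the first, both direct channels are $(2\Gamma,0)$. User $t\in\{1,2\}$ hears the antenna of $l_t$ with coefficient $\Gamma$.
- In the second, both direct channels are $(2,0)$. User 1 hears antenna 1 of the first cell with coefficient $2\Gamma$. User 2 hears the antenna of $l_3$ with coefficient $\Gamma$.

All other coefficients are zero.

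Given a satisfying assignment, each variable BS serves one user with unit amplitude on the antenna of its false literal. If $l_1$ or $l_2$ is true, the first clause cell serves the corresponding user with amplitude $1/(2\Gamma)$, and the second serves user 1 with unit amplitude. Otherwise both use unit amplitude, and the second serves user 2. Every cell attains an SINR of at least one, so $\eta^*\ge\ln2/(1+\kappa)$.

For a satisfiable formula, any $\mathbf w$ with $F(\mathbf w)\ge\alpha\eta^*$ therefore has $F(\mathbf w)>2\theta/\kappa$. Every cell then has a user with SINR at least $\theta$. Hence each variable BS radiates power at least $\theta/4$ on some antenna. Pick one such antenna and declare its literal false.

Suppose that this assignment falsifies a clause. Both users of its first cell receive interference of at least $\Gamma^2\theta/4$, so one of them has desired power at least $\Gamma^2\theta^2/4$. That signal reaches user 1 of the second cell with the same power, while user 2 receives at least $\Gamma^2\theta/4$ from $l_3$. Both SINRs in the second cell are thus at most $16/(\Gamma^2\theta^2)<\theta$, a contradiction. The beams therefore reveal a satisfying assignment. $\blacksquare$
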